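# On the Convergence of the EM Algorithm for Current Status Data: The Limit Law of the Random Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convergence rate of the EM algorithm depends on the sample and is therefore a random variable. We find its limit law for Turnbull's EM algorithm on current status data. We assume that the probability of failure before the inspection time has a continuous positive density on $[0,1]$. Let $K_n$ be the spectral radius of the EM Jacobian at the nonparametric maximum likelihood estimate. We prove that $n^{4/3}(1-K_n)$ converges in distribution to an explicit non-constant random variable, an infimum of independent terms indexed by the rationals in $(0,1)$. The probability that the algorithm converges linearly tends to a universal constant between $0.19$ and $0.23$. On all other samples, the error after $t$ steps has exact order $1/t$ from every positive initial point. From the uniform initial point, with probability close to one, order $n^{4/3}$ steps are necessary to bring the sup-norm optimization error below a small multiple of $n^{-1/3}$.

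## 1 Introduction

Turnbull [15] used EM iterations to compute nonparametric estimates from censored data before Dempster, Laird and Rubin [5] gave the method its name and general form. The latter authors identified its asymptotic rate with the spectral radius of the Jacobian of the iteration, which is the largest fraction of missing information. Balakrishnan, Wainwright and Yu [3] later obtained finite sample guarantees by comparing the sample iteration with its population version.

Wu, Yang, Zhao and Zhu [18] proposed to study the rate as a *random variable*. For parametric models with a contractive population iteration, they gave a concentration bound for a data-dependent contraction factor. They concluded that the sample size governs the stability of the rate rather than its size, and that sample EM can be faster than population EM. They did not determine the distribution of the rate, or how often the sample iteration is the faster one.

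In this paper we answer both questions for Turnbull's algorithm on current status data. Here the population rate equals one, so any linear convergence is produced by the sample.

### 1.1 Problem Setup

A failure time $X\sim F_*$ is latent. One observes an independent inspection time $T$ and the indicator $1\{X\le T\}$, for $n$ i.i.d. subjects. All probabilistic statements are made under the following assumption.

**(A)** *The random variable $F_*(T)$ has a density $h$ that is continuous and strictly positive on $[0,1]$.*

For example, $h\equiv1$ when $X$ and $T$ have the same continuous distribution.

Sort the inspection times as $T_{(1)}<\dots<T_{(n)}$, and let $\delta_1,\dots,\delta_n$ be the corresponding indicators. Given the inspection times, the $\delta_i$ are independent Bernoulli variables with means $u_i=F_*(T_{(i)})$.

The inspection times cut the line into cells $0,\dots,n$. The parameter is a probability vector $p=(p_0,\dots,p_n)$, and we write $F_i=p_0+\dots+p_{i-1}$. The EM iteration is $p^{t+1}=\mathcal M(p^t)$, where

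$$
\mathcal M_j(p)=p_jd_j(p),\qquad d_j(p)=\frac1n\Big(\sum_{i>j}\frac{\delta_i}{F_i}+\sum_{i\le j}\frac{1-\delta_i}{1-F_i}\Big).\tag{1}
$$

The *empirical convergence rate* $K_n$ is the spectral radius of the Jacobian of $\mathcal M$ at the maximum likelihood estimate (MLE) $\hat p$, within the hyperplane $\sum_jp_j=1$.

### 1.2 Main Results and Contributions

***Exact Rate Theorem.*** Theorem 3.1 expresses $K_n$ through the convex minorant of the partial sums of the $\delta_i$. If $K_n<1$, the algorithm converges linearly. If $K_n=1$, then $\|p^t-\hat p\|$ has exact order $1/t$ from every positive initial point.

***Limit Rate Theorem.*** Theorem 3.2 is the main result. Under (A),

$$
n^{4/3}(1-K_n)\ \Rightarrow\ \Xi=\inf_{r\in\mathbb Q\cap(0,1)}\frac{\xi_r}{\big(2h(r)r^2(1-r)^2\big)^{1/3}},
$$

where the $\xi_r$ are independent, and their laws, given in (7), do not depend on $h$. Moreover,

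$$
\Pr(K_n<1)\to\Pi:=\prod_{r\in\mathbb Q\cap(0,1)}(1-q_r^2),\qquad
q_r=1-\exp\Big(-\sum_{l\ge1}\frac{\Pr\{\mathrm{Bin}(l,r)=lr\}}{l}\Big).\tag{2}
$$

***Consequences under (A).***

1. *The sample size sets the scale of the rate.* In the linear case, each further digit of accuracy asymptotically costs order $n^{4/3}$ steps. Theorem 4.1 gives a lower bound on the same time scale, valid at every step from the uniform initial point.

2. *Large samples do not stabilize the speed.* Even the type of convergence stays random. Sample EM has a strictly better rate than population EM with limiting probability $\Pi\in(0.19,0.23)$.

3. *The slow directions are arithmetic.* They move mass between cells a bounded number of observations apart, where $F_*$ crosses a rational number with small denominator.

### 1.3 Related Works

1. The quantity studied in [18] is an upper bound for contraction on a ball, whereas $K_n$ is the exact asymptotic rate of [5]. The contraction hypotheses of [3, 18] fail in our model. For singular Gaussian mixtures, Dwivedi et al. [6] and Wu and Zhou [19] bound the time needed to reach statistical precision. Polyanskiy and Sellke [12] prove almost sure local linear convergence of EM at the nonparametric MLE of a Gaussian location mixture. The analogue of that result is false here.

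2. The slowness of EM on interval censored data is well documented and motivated faster algorithms [10, 11, 17, 20]. For instance, the simulations in [20], on doubly censored data, show iteration counts that grow with $n$. The general theory [4, 16] gives convergence and an $O(1/t)$ likelihood gap. We know of no earlier theorem on how the asymptotic rate scales with $n$ in these models. For current status data the MLE can also be computed directly [2], and this makes an exact analysis of EM possible.

3. The Brownian limit of the MLE is classical [10], and the convex minorant of the limit process was described by Groeneboom [8, 9]. Counting excursions by cyclic shifts is a classical device, used by Spitzer [14]. Abramson and Pitman [1] treat collinear contact points for exchangeable walks. Reduced fractions also govern the worst-case number of levels in binary isotonic regression [13]. Our new ingredients are a bound on nearly collinear excursions that is uniform over the whole minorant, and a limit theorem for the lattice patterns at its vertices.

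Section 2 collects known facts, Section 3 develops the theory, and Section 4 gives two applications. The appendices prove the two probabilistic propositions of Section 3.

**Notations and Conventions**

- $\sigma^2(a)=a(1-a)$. This function is $1$-Lipschitz on $[0,1]$.
- $\mathcal R_M$ is the set of rationals in $(0,1)$ with denominator at most $M$.
- "With high probability" (w.h.p.) means with probability tending to one.
- The positive constants $c,C$ may change from line to line. In Section 3.1 they may depend on the sample and the initial point. Elsewhere they do not depend on $n$.

## 2 Review of the EM Algorithm

### 2.1 The Maximum Likelihood Estimate

Let $A_i\in\{0,1\}^{n+1}$ mark the cells compatible with observation $i$. The log-likelihood is $\ell(p)=\frac1n\sum_i\log(A_i\cdot p)$, and $d_j=\partial\ell/\partial p_j$.

Put $S_j=\delta_1+\dots+\delta_j$, and let $\hat S$ be the greatest convex minorant of $S$ on $[0,n]$. The MLE is unique, and $\hat F_i=\hat S_i-\hat S_{i-1}$ [2, 10]. The numbers $\hat d_j=d_j(\hat p)$ are at most one, with equality when $\hat p_j>0$. Since $(\log)''\le-1$ on $(0,1]$, optimality gives

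$$
\ell(\hat p)-\ell(p)\ge\frac1{2n}\sum_i(F_i-\hat F_i)^2.\tag{3}
$$

### 2.2 Convergence of the EM Sequence

Let $p^0$ be positive, meaning that all its coordinates are positive. Then $p^t\to\hat p$, the gap $g_t=\ell(\hat p)-\ell(p^t)$ is non-increasing, and

$$
g_t\le \mathrm{KL}(\hat p\,\|\,p^t)-\mathrm{KL}(\hat p\,\|\,p^{t+1}).\tag{4}
$$

See [4, 16]. Inequality (4) is Jensen's inequality applied to each term of $\sum_j\hat p_j\log d_j(p^t)$.

## 3 Theory for the Convergence Rate

### 3.1 The Rate on a Fixed Sample

#### 3.1.1 Definitions

The *height* of $j$ is $H_j=S_j-\hat S_j\geq 0$, and $j$ is a *contact point* if $H_j=0$. The support points $v_0<\dots<v_\nu$ of $\hat p$ are contact points, called *vertices*.

For $1\le b\le\nu$, *face* $b$ is the interval $[v_{b-1},v_b]$. It has length $k_b$, and $\hat S$ has slope $a_b\in(0,1)$ on it. With $a_0=0$ and $a_{\nu+1}=1$, put

$$
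\mu_b=\hat p_{v_b}=a_{b+1}-a_b,\qquad w_b=\frac{k_b}{n\sigma^2(a_b)} .
$$

The sample is *degenerate* if some face has a contact point in its interior.

By (1), $\hat d_j-\hat d_{j-1}=-(\delta_j-a_b)/(n\sigma^2(a_b))$ along face $b$. Hence

$$
1-\hat d_j=\frac{H_j}{n\sigma^2(a_b)}\quad\text{for $j$ in face } b.\tag{5}
$$

The same computation gives $1-\hat d_j\ge1/n$ outside $[v_0,v_\nu]$. Define

$$
\gamma=\min_{j:\hat p_j=0}(1-\hat d_j),\qquad
\lambda=\min_{y\ne0}\frac{\sum_{b=1}^\nu w_by_b^2}{\sum_{b=0}^{\nu}(y_{b+1}-y_b)^2/\mu_b}>0,\tag{6}
$$

where $y_0=y_{\nu+1}=0$. If $\nu=0$, set $\lambda=1$.

#### 3.1.2 The Exact Rate Theorem

**Theorem 3.1 (Exact Rate Theorem).** *For every sample the following hold.*

*(a) $1-K_n=\min(\gamma,\lambda)$. In particular, $K_n=1$ if and only if the sample is degenerate.*

*(b) $\limsup_t\|p^t-\hat p\|^{1/t}\le K_n$ for every positive $p^0$. If $\nu\ge2$, the limit exists and equals $K_n$ for Lebesgue almost every $p^0$.*

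*(c) If the sample is degenerate and $p^0$ is positive, then $c/t\le\|p^t-\hat p\|\le C/t$ for all $t\ge1$.*

*Proof.* (a) The Jacobian is
$$J=\mathrm{diag}(\hat d)-\mathrm{diag}(\hat p)\mathcal I,\qquad \mathcal I=\frac1n\sum_i\frac{A_iA_i^\top}{(A_i\cdot\hat p)^2}.$$
The zero-sum vectors supported on the vertices form an invariant subspace. On the quotient, $J$ is diagonal, with entries $\hat d_j\in[0,1]$ for the cells with $\hat p_j=0$.

On the subspace, $I-J$ is self-adjoint for the inner product $\sum x_jx_j'/\hat p_j$, and its quadratic form is $x^\top\mathcal Ix$. Put $y_b=x_{v_0}+\dots+x_{v_{b-1}}$. Then $A_i\cdot x=\pm y_b$ for the observations in face $b$, so the Rayleigh quotient is the one in (6). It is at most one, by the Cauchy–Schwarz inequality
$$(A_i\cdot x)^2\le(A_i\cdot\hat p)\sum_jA_{ij}x_j^2/\hat p_j .$$
The last claim of (a) follows from (5).

(b) The upper bound follows from $p^t\to\hat p$ and linearization in a norm adapted to $J$.

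Let $\nu\ge2$. Then $J$ is invertible. Indeed, $\hat d_j=0$ only if all ones precede all zeros, which forces $\nu\le1$. Also, each face contains a zero and a one. So equality in all the Cauchy–Schwarz inequalities makes $x_j/\hat p_j$ constant on each of the overlapping sets $\{v_0,\dots,v_{\nu-1}\}$ and $\{v_1,\dots,v_\nu\}$, and then $x=0$.

If $\gamma\le\lambda$, a minimizing cell in (6) satisfies $p_j^{t+1}/p_j^t\to K_n$, and we are done.

Otherwise $K_n<1$ is a semisimple eigenvalue. Let $P$ be its spectral projection, and choose a norm in which $J$ has norm $K'<K_n$ on $\ker P$. Near $\hat p$,
$$\mathcal M(p)-\mathcal M(p')=J(p-p')+o(\|p-p'\|).$$
So if the difference of two orbits near $\hat p$ enters the cone $\{z\neq0:\|(I-P)z\|\le\|Pz\|\}$, it stays there and decays at exact rate $K_n$.

Compare an orbit with the constant orbit $\hat p$. Either it has exact rate $K_n$, or the difference never enters the cone and the rate is at most $K'$. Two orbits of the second kind cannot differ by a nonzero vector in the range of $P$. By Fubini's theorem, their initial points near $\hat p$ form a null set. Finally, $\det D\mathcal M$ is a nonzero rational function, so preimages of null sets under $\mathcal M$ are null.

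(c) Let $z_t$ be the mass that $p^t$ puts on interior contact points of faces. Let $x_t$ collect the remaining coordinates of $p^t-\hat p$, omitting $v_0$. By the proof of (a), the block of $J$ acting on these coordinates has spectral radius less than one. In a suitable norm and for large $t$,
$$\|x_{t+1}\|\le K'\|x_t\|+Cz_t,\qquad K'<1.$$
Since $z_{t+1}/z_t\to1$, it follows that $\|p^t-\hat p\|\le Cz_t$. Therefore $z_{t+1}\ge z_t-Cz_t^2$, which gives $z_t\ge c/t$.

For the upper bound let $\kappa_t=\mathrm{KL}(\hat p\|p^t)$. Then $z_t\le\kappa_t\le C\|p^t-\hat p\|$. By (3) and (4), $\kappa_{t+1}\le\kappa_t-c\kappa_t^2$. Hence $z_t\le\kappa_t\le C/t$. ∎

*Remark.* For $\delta=(1,0,1,0)$ and $p=(\frac{1-x}2,0,x,0,\frac{1-x}2)$, the iteration is $x\mapsto x/(1+x)$. This is the simplest degenerate sample.

*Remark.* The population version of the quotient in (6) is $\int y^2h/\sigma^2\big/\int (y')^2$, over functions on $[0,1]$ vanishing at both ends. Its infimum is zero, as narrow bumps show. In this sense the population rate is one.

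### 3.2 The Law of the Rate

#### 3.2.1 The Limit Variable

A finite binary word is an *excursion* if its partial sum path lies strictly above its chord at all interior points. It has *type* $(j,k)$ and *slope* $j/k$ if it has length $k$ and contains $j$ ones.

Fix a rational $r\in(0,1)$. An i.i.d. Bernoulli$(r)$ sequence has at most one prefix that is an excursion of slope $r$. Let $L$ be its length, with $L=\infty$ if there is none. Thus $L<\infty$ means that the centered walk first re-enters $(-\infty,0]$ exactly at $0$. By the classical formula for weak ladder heights [7, Chapters XII and XVIII], this event has the probability $q_r$ in (2).

Let $B$ be a two-sided Brownian motion. The greatest convex minorant of $B(t)+t^2$ is piecewise linear, with finitely many slopes in each bounded interval, and almost surely no slope is zero [8, 9]. List the slopes as
$$\dots<s_{-2}<s_{-1}<0<s_1<s_2<\cdots.$$
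Let the *marks* $L_m$ $(m\in\mathbb Z)$ and $L_0'$ be independent copies of $L$, independent of $B$. Define

$$
\xi_r=\begin{cases}0,&\text{if }L_0<\infty\text{ and }L_0'<\infty,\\[2pt]
\min\Big\{\inf\limits_{m\ne0}L_m|s_m|,\ \ L_0\dfrac{s_1|s_{-1}|}{s_1+|s_{-1}|}\Big\},&\text{otherwise.}\end{cases}\tag{7}
$$

Take these objects independent for different $r$, and put

$$
\Xi=\inf_r c_r\xi_r,\qquad c_r=\big(2h(r)r^2(1-r)^2\big)^{-1/3}.
$$

Then $\Xi<\infty$ almost surely, and $\Pr(\xi_r=0)=q_r^2$.

To *truncate at $M$* means to replace each mark larger than $M$ by $\infty$, and to replace $L_0'$ by $\infty$ whenever $L_0>M$. Let $\Xi^{M,M'}$ be defined like $\Xi$, using only $r\in\mathcal R_M$, only $|m|\le M'$, and truncated marks. It decreases to $\Xi$ as $M,M'\to\infty$.

#### 3.2.2 The Empirical Slopes and Marks

List the face slopes other than $r$ as $\dots<a_{r,-1}<r<a_{r,1}<\cdots$, and call the face with slope $a_{r,m}$ face $(r,m)$. Put

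$$
\beta_r=c_r\sigma^2(r)n^{-1/3},\qquad s^n_{r,m}=(a_{r,m}-r)/\beta_r,\qquad i_r=\#\{i:u_i\le r\}.
$$

The *site* $(r,m)$ is

- the left endpoint of face $(r,m)$, if $m<0$;
- the leftmost minimizer of $S_i-ri$, if $m=0$;
- the right endpoint of face $(r,m)$, if $m>0$.

A word is *attached* at a site if it occurs in $\delta$ beginning there (for $m\le0$) or ending there (for $m>0$). The empirical mark $L^n_{r,m}$ is the length of the attached excursion of slope $r$. The mark $L'^{\,n}_{r,0}$ is the length of a second such excursion directly following the one at site $(r,0)$. A mark is $\infty$ if its excursion does not exist.

Let $\Xi_n^{M,M'}$ be defined like $\Xi^{M,M'}$, from the empirical slopes and marks.

**Proposition 3.1.** *Assume (A) and fix $M,M'$. Jointly over $r\in\mathcal R_M$ and $|m|\le M'$, the slopes $s^n_{r,m}$ and the truncated empirical marks converge in distribution to their counterparts in Section 3.2.1. Each face $(r,m)$ lies within $O_P(n^{2/3})$ of $i_r$, and its length divided by $n^{2/3}$ has an almost surely positive limit in distribution.*

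*Proof.* See Appendix B. ∎

In particular $\nu\geq2$ w.h.p., so Theorem 3.1(b) applies in full.

#### 3.2.3 Hinges

Proposition 3.1 describes finitely many faces, but $K_n$ depends on all of them. The following notion controls the rest.

A *hinge* consists of two adjacent excursions in $\delta$, its *arms*, whose outer endpoints are contact points. If their types are $(j,k)$ and $(j',k')$, we require that the overall slope $a=(j+j')/(k+k')$ lie in $(0,1)$. The *defect* of the hinge is
$$\frac{|jk'-j'k|}{k+k'},$$
the vertical distance from the middle point to the overall chord. The hinge is *$x$-thin* if its defect is at most $xn^{-1/3}\sigma^2(a)$.

If $xn^{-1/3}\le\frac12$, the slopes of the arms of an $x$-thin hinge are within $\sigma^2(a)/2$ of $a$. Hence

$$
\tfrac12\sigma^2(a)\le\sigma^2(j/k),\ \sigma^2(j'/k')\le\tfrac32\sigma^2(a),\tag{8}
$$

and both slopes lie in $(0,1)$.

**Proposition 3.2.** *Assume (A) and fix $x>0$. For each of the following events, $\lim_{M\to\infty}\limsup_{n\to\infty}$ of its probability is zero:*

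*(a) there is an $x$-thin hinge with both arms longer than $M$;*

*(b) there is a hinge with defect zero and total length greater than $M$.*

*Proof.* See Appendix A. ∎

#### 3.2.4 The Limit Rate Theorem

**Theorem 3.2 (Limit Rate Theorem).** *Under (A), $n^{4/3}(1-K_n)\Rightarrow\Xi$, and $\Pr(K_n<1)\to\Pr(\Xi>0)=\Pi$.*

*Proof.* Write $G_n=n^{4/3}(1-K_n)$ and $D_b=(1/\mu_{b-1}+1/\mu_b)/w_b$. If a face $b$ of slope $r$ is a single excursion, then

$$
\frac{n^{4/3}}{D_b}=c_rL^n_{r,0}\frac{s^n_{r,1}|s^n_{r,-1}|}{s^n_{r,1}+|s^n_{r,-1}|}.\tag{9}
$$

If $m\ne0$ and $L^n_{r,m}\le M$, then w.h.p. the other end $i$ of the attached excursion lies inside face $(r,m)$. Its height is $L^n_{r,m}|a_{r,m}-r|$, so (5) gives

$$
n^{4/3}(1-\hat d_i)=(1+o_P(1))\,c_rL^n_{r,m}|s^n_{r,m}|.\tag{10}
$$

*Upper bound.* We claim that $G_n\le(1+o_P(1))\Xi_n^{M,M'}$ w.h.p. This is trivial for a degenerate sample. For any other sample, a finite mark $L^n_{r,0}$ is the length of a whole face $b$ of slope $r$, and $L'^{\,n}_{r,0}=\infty$. Testing (6) on a coordinate vector gives $\lambda\le1/D_b$. The claim now follows from (9) and (10).

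Apply Proposition 3.1 and let $M,M'\to\infty$. Since $\Pr(\Xi^{M,M'}=0)\uparrow1-\Pi$, we obtain

$$
\liminf_n\Pr(G_n<x)\ge\Pr(\Xi<x),\qquad\liminf_n\Pr(G_n=0)\ge1-\Pi.\tag{11}
$$

*Lower bound.* Fix $x,\varepsilon>0$. Choose $M$ so that the two events of Proposition 3.2, with $10x$ in place of $x$, have total limiting probability at most $\varepsilon$. Then choose $M'$ so that $|a_{r,\pm M'}-r|>xn^{-1/3}$ for all $r\in\mathcal R_M$, except with limiting probability at most $\varepsilon$. Off these events we show that, w.h.p.,

$$
G_n\le x\quad\Longrightarrow\quad\Xi_n^{M,M'}\le(1+\varepsilon)G_n.\tag{12}
$$

*Case 1: the sample is degenerate.* Cut a face with an interior contact point at all its contact points. The first two pieces form a hinge of defect zero. Its total length is at most $M$, so its slope lies in $\mathcal R_M$ and $\Xi_n^{M,M'}=0$.

*Case 2: the sample is not degenerate and $1-K_n=\gamma$.* For large $n$ we have $\gamma<1/n$. A minimizing cell $i$ therefore lies inside a face $b$, and has the least height among its interior points. It splits the face into two excursions, which form an $x$-thin hinge by (5).

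One arm has length $k\le M$ and, by (8), slope $r\in\mathcal R_M$. We have $0<|r-a_b|=H_i/k\le xn^{-1/3}$, with $r>a_b$ for the left arm and $r<a_b$ for the right arm. So this arm is attached at a site $(r,m)$ with $0<|m|\le M'$, and (10) gives (12).

*Case 3: the sample is not degenerate and $1-K_n=\lambda$.* Call a face *short* if its length is at most $M$, and *long* otherwise. A short face has a slope $r\in\mathcal R_M$, and its neighbors are the faces $(r,\pm1)$. By Proposition 3.1 these are long w.h.p.

Let $b$ be a long face, and let $\mu$ be the mass of one of its endpoints. There are three possibilities.

- The endpoint is shared with a short face. Then $w_b\mu$ has order $n^{-2/3}$ by Proposition 3.1, so $w_b\mu\ge1/n$ w.h.p.
- The endpoint is $v_0$ or $v_\nu$. Then $\mu$ is $a_b$ or $1-a_b$, so $w_b\mu\ge1/n$.
- The endpoint is shared with a long face. Then $w_b\mu>5xn^{-4/3}$. Otherwise the two faces would form a hinge with defect at most $k_b\mu\le5xn^{-1/3}\sigma^2(a_b)$ and with slope within $\mu\le\sigma^2(a_b)/2$ of $a_b$. This hinge would be $10x$-thin.

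In the denominator of (6), use $(y-y')^2\le(1+\varepsilon)y^2+(1+1/\varepsilon)y'^2$ when $y$ belongs to a short face. Use $(y-y')^2\le2y^2+2y'^2$ in all other terms. For large $n$ this gives

$$
\sum_b\frac{(y_{b+1}-y_b)^2}{\mu_b}\le(1+\varepsilon)\sum_{b\text{ short}}D_bw_by_b^2+\frac{4n^{4/3}}{5x}\sum_{b\text{ long}}w_by_b^2 .
$$

Since $1/\lambda\ge n^{4/3}/x$, some short face has $1/\lambda\le(1+\varepsilon)D_b$. Now (9) gives (12).

*Conclusion.* By (12) and Proposition 3.1, for all $0\le x'\le x$,

$$
\limsup_n\Pr(G_n\le x')\le\Pr\big(\Xi^{M,M'}\le(1+\varepsilon)x'\big)+2\varepsilon.\tag{13}
$$

Take $x'=x$, use $\Xi\le\Xi^{M,M'}$, and let $\varepsilon\to0$. With (11), this proves $G_n\Rightarrow\Xi$. Taking $x'=0$ proves $\Pr(G_n=0)\to1-\Pi$.

Finally, letting $x'\downarrow0$ in (11) and (13) gives $\Pr(\Xi=0)\le1-\Pi+2\varepsilon$. The inequality $\Pr(\Xi=0)\ge1-\Pi$ is immediate from (7). ∎

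*Remark.* Turnbull [15] discards in advance the cells $j$ with $\delta_j=1$ or $\delta_{j+1}=0$. By (1) these have $\hat d_j\le1-1/n$. Theorem 3.2 therefore also holds for the reduced algorithm.

## 4 Applications

### 4.1 The Probability of Linear Convergence

**Corollary 4.1.** *Under (A), the probability that EM converges linearly from positive initial points tends to $\Pi$, and $0.19<\Pi<0.23$.*

*Proof.* By Theorems 3.1 and 3.2, only the bounds need proof.

For $r=1/k$ the centered walk is recurrent and cannot jump over zero downward. So $q_r=1/k$, the probability that the first step is upward. Also $q_{1-r}=q_r$ by (2). These rationals contribute the factor
$$\frac34\prod_{k\ge3}(1-k^{-2})^2=\frac13 .$$

The other rationals are $r=j/(j+l)$ with coprime $j,l\ge2$. Euler's identity $\sum_{j,l\ge1}1/(jl(j+l))=2\zeta(3)$ shows that the sum over coprime pairs is $2$. The pairs with $\min(j,l)=1$ contribute $3/2$, so the remaining pairs contribute $1/2$.

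Put $z_r=-\log(1-q_r)$. The error in Stirling's formula for $\log k!$ is decreasing in $k$ and lies in $(0,\frac1{12k})$. Therefore

$$
e^{-5/72}\le \frac{z_r\sqrt{2\pi jl(j+l)}}{\zeta(3/2)}\le1,\qquad z_r<0.2 .
$$

Since $z_r^2(1-z_r)\le-\log(1-q_r^2)\le z_r^2$, we get

$$
0.8\,e^{-5/36}\,\frac{\zeta(3/2)^2}{4\pi}\le-\log(3\Pi)\le\frac{\zeta(3/2)^2}{4\pi}.
$$

Thus $0.377<-\log(3\Pi)<0.544$, and the bounds follow. ∎

### 4.2 The Uniform Initial Point

The rate $K_n$ concerns the limit $t\to\infty$. The next result shows that the scale $n^{4/3}$ is also present at finite times.

**Theorem 4.1.** *Assume (A) and let $p_j^0=1/(n+1)$. For every $\eta>0$ there are $c,C>0$ such that, for large $n$, with probability at least $1-\eta$,*

$$
\max_i|F_i^t-\hat F_i|\ge c\,n^{-1/3}\exp(-Ct/n^{4/3})\quad\text{for all }t\ge0 .
$$

*Proof.* For $r=1/2$ each limiting mark equals $2$ with probability $1/4$. Apply Proposition 3.1 to the sites $(\frac12,m)$ with $-M'\le m<0$, for large $M'$. With probability at least $1-\eta$, one of them is a vertex $v$ such that:

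- $(\delta_{v+1},\delta_{v+2})=(1,0)$, $\ \hat p_v\ge cn^{-1/3}$ and $\hat p_{v+2}=0$;
- the face ending at $v$ has length at least $cn^{2/3}$ and slope $a\ge\frac12-Cn^{-1/3}$;
- $S_v\ge cn$ and $S_n-S_{v+2}\ge cn$, by the law of large numbers.

By (1), $d_{v+2}(p^t)\ge c$ and $F^t_{v+1}\ge S_v/n\ge c$ for all $t$. Since $F^t_{v+1}\le F^t_{v+2}$,

$$
d_v(p^t)-d_{v+2}(p^t)=\frac1n\Big(\frac1{F^t_{v+1}}-\frac1{1-F^t_{v+2}}\Big)\le\frac Cn\big(\tfrac12-F^t_{v+1}\big)_+ .
$$

By (3) and the monotonicity of $F^t$, we have $g_t\ge cn^{-1/3}(a-F^t_{v+1})_+^2$. Hence
$$(\tfrac12-F^t_{v+1})_+\le C(n^{-1/3}+n^{2/3}g_t).$$
By (4), $\sum_tg_t\le\log(n+1)$. Summing over time,

$$
\log(p^t_v/p^t_{v+2})\le Ctn^{-4/3}+Cn^{-1/3}\log(n+1).
$$

So either $p_v^t\le\hat p_v/2$, or $p^t_{v+2}\ge cn^{-1/3}e^{-Ct/n^{4/3}}$. Each coordinate of $p^t-\hat p$ is at most $2\max_i|F_i^t-\hat F_i|$ in absolute value, and the claim follows. ∎

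## 5 Discussion

The exponent $4/3$ has two sources. Nearby cells are distinguished by a bounded number of observations, which costs a factor $n^{-1}$. Near a rational level, the scores of these observations can cancel up to the estimation error, which costs a further $n^{-1/3}$. An exact cancellation produces sublinear convergence.

Theorem 3.2 determines the asymptotic rate, but Theorem 4.1 is only a lower bound. From (3) and (4), order $n^{5/3}\log n$ steps suffice to reach sup-norm error $n^{-1/3}$, and we have not closed this gap. We also do not treat several inspections per subject, or inspection times that cover only part of the range of $F_*$.

## Appendix A: Proofs for Hinges

### A.1 Preliminaries

For uniform order statistics, $U_{(i+l)}-U_{(i)}=(1+o(1))\,l/n$ almost surely, uniformly in $i$ and $l\ge n^{1/4}$. This follows from Chernoff's bound and the Borel–Cantelli lemma. Put $u_0=0$ and $u_{n+1}=1$. Under (A), almost surely for large $n$:

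- **(D1)** $cl/n\le u_{i+l}-u_i\le Cl/n$ whenever $l\ge n^{1/4}$;
- **(D2)** $n^{-3}\le u_1\le u_n\le1-n^{-3}$;
- **(D3)** for each rational $r$, $u_{i_r+l}=r+l/(nh(r))+o(n^{-1/3})$, uniformly for $l=O(n^{2/3})$.

In both appendices we condition on such inspection times. The unconditional statements follow by dominated convergence and Fatou's lemma.

For $a\in(0,1)$ put

$$
V=\max(\sigma^2(a),n^{-1/2}),\qquad\beta=(V/n)^{1/3},\qquad N=\lceil n\beta\rceil,
$$

and write $\overline x=\max(x,n^{-1/2})$. Then

$$
n^{-1/2}\le\beta\le V,\qquad N\beta^2\ge V,\qquad\sqrt n\le N\le2n^{2/3},\qquad\frac{\beta}{\overline a}\cdot\frac{\beta}{\overline{1-a}}\le\frac4N.\tag{14}
$$

**Lemma A.1.** *Let $\alpha\in\{a,1-a\}$ and $z\ge2$. Let $Z$ be a walk from $0$ with independent steps $e_l-\alpha$, where $e_l\in\{0,1\}$. Let $\tau$ be the first time it is negative.*

*(i) If $\mathbb Ee_l\le\alpha+z\beta$ for $l\le N$, then $\Pr(\tau>N)\le28z\beta/\,\overline{1-\alpha}$.*

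*(ii) If $\mathbb Ee_l\le\alpha-z\beta$ for $l\le N$, then $\Pr(\tau>N)\le Ce^{-z/4}\beta/\,\overline{1-\alpha}$.*

*Proof.* Put $\mu=z\beta$ and $\sigma^2=\sigma^2(a)$. Part (i) is trivial if $1-\alpha\le\mu$, so there we may assume $\overline{1-\alpha}=1-\alpha>\mu$. By monotone coupling, we may take i.i.d. steps $\chi$ with mean $\mu$ in (i) and $-\mu$ in (ii). In both cases $|\mathbb E\chi^2-\sigma^2|\le\mu$.

(i) The maximal inequality for the reverse martingale $Z_l/l$ gives
$$\Pr(Z_l<0\text{ for some }l\ge N)\le\frac{(1+z)V}{N\mu^2}\le\frac34 .$$
Harris's inequality then gives $\Pr(\tau>N)\le4\Pr(\tau=\infty)$.

If $\mu>\sigma^2/6$, the first step shows $\Pr(\tau=\infty)\le\alpha+\mu\le7\mu/(1-\alpha)$.

Otherwise let $\vartheta=6\mu/\sigma^2\le1$. From $e^{-y}\ge1-y+y^2/3$ on $[-1,1]$ we get $\mathbb Ee^{-\vartheta\chi}\ge1$. The bounded submartingale $e^{-\vartheta Z_{l\wedge\tau}}$ yields $1\le e^{\vartheta\alpha}\Pr(\tau<\infty)$. So $\Pr(\tau=\infty)\le\vartheta\alpha=6\mu/(1-\alpha)$.

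(ii) Let $\vartheta=\beta/(2V)\le\frac12$. Then
$$\varphi:=\mathbb Ee^{\vartheta\chi}\le e^{-\vartheta\mu+\vartheta^2(V+\mu)}\le e^{-(z-1)\beta^2/(4V)} .$$
Optional stopping of the positive martingale $e^{\vartheta Z_l}\varphi^{-l}$ gives $\mathbb E\varphi^{-\tau}\le e^{\vartheta\alpha}$. By Markov's inequality,
$$\Pr(\tau>N)\le\frac{e^{\vartheta\alpha}-1}{\varphi^{-N}-1}\le Ce^{-z/4}\frac{\alpha\beta}V .$$
Finally, $\alpha/V\le1/\,\overline{1-\alpha}$. ∎

Let $\mathsf P^-_i$ be the probability that $S_l-al\ge S_i-ai$ for all $l\le i$, and let $\mathsf P^+_i$ be the same probability for $l\geq i$. Let $\mathrm{kl}$ denote the Bernoulli relative entropy, and let $i_a=\#\{l:u_l\le a\}$.

**Lemma A.2.** *Let $0\le i\le i+k\le n$ and $z=\max(i+k-i_a,\ i_a-i)/N$. Uniformly in $a\in(0,1)$,*

$$
\Psi_i(a,k):=\mathsf P^-_i\,\mathsf P^+_{i+k}\exp\Big(-\sum_{l=i+1}^{i+k}\mathrm{kl}(a,u_l)\Big)\le\frac CNe^{-cz}.
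$$

*Consequently $\sum_i\Psi_i(a,k)\le C\exp(-ck/n^{2/3})$.*

*Proof.* By (D1), $|u_l-a|\le C(1+z)\beta$ for all $l\in[0,n+1]$ within distance $N$ of $[i,i+k]$. Apply Lemma A.1(i) to the right of $i+k$ with $e_l=\delta_l$, and backward from $i$ with $e_l=1-\delta_l$. This gives

$$
\mathsf P^+_{i+k}\le C(1+z)\beta/\,\overline{1-a},\qquad \mathsf P^-_i\le C(1+z)\beta/\,\overline a .
$$

If fewer than $N$ steps are available on the right, then $1-a=u_{n+1}-a\le C(1+z)\beta$, and the first bound holds trivially. The same applies on the left. By (14), $\Psi_i\le C(1+z)^2/N$.

Now let $z$ exceed a large constant. By symmetry assume $zN=i+k-i_a$. By (D1), $u_l\ge a+cz\beta$ for $l>i+k-2N$.

If $k<N$, Lemma A.1(ii) improves the bound on $\mathsf P^-_i$ by a factor $Ce^{-cz}$. If $k\ge N$, use $\mathrm{kl}(a,a+\mu)\ge\mu^2/(2(V+\mu))$. By (14), the last $N$ terms of the sum then add up to at least $cz$. This proves the first claim.

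The second follows because $zN\ge k/2$, and each value of $zN$ arises from at most two indices $i$. ∎

### A.2 Proof of Proposition 3.2

The $k$ cyclic shifts of an excursion of type $(j,k)$ are distinct, and only one of them is an excursion. So there are at most $\frac1k\binom kj$ such excursions. For $0<j<k$ and any $a$, Stirling's formula gives

$$
\frac1k\binom kja^j(1-a)^{k-j}\le\omega(j,k):=\big(2\pi jk(k-j)\big)^{-1/2}.\tag{15}
$$

Consider any word of length $k$ with $j$ ones and slope $a=j/k\in(0,1)$, placed at positions $i+1,\dots,i+k$. Let $W_l$ be the height of its path above its chord at position $l$, and let $\theta_l=\log(u_l/(1-u_l))$. Summation by parts shows that its probability is

$$
a^j(1-a)^{k-j}\exp\Big(-\sum_{l=i+1}^{i+k}\mathrm{kl}(a,u_l)-\sum_{l=i+1}^{i+k-1}(\theta_{l+1}-\theta_l)W_l\Big).\tag{16}
$$

For an excursion or an $x$-thin hinge, $W_l\ge-xn^{-1/3}$. The $\theta_l$ increase, and $\theta_n-\theta_1\le6\log n$ by (D2). So the second sum in (16) contributes a factor of at most $2$ for large $n$.

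If both endpoints of the word are contact points, then by convexity $S$ lies weakly above the extended chord outside the word. This latter event is independent of the word and has probability $\mathsf P^-_i\mathsf P^+_{i+k}$. Summing over $i$, and using (15), (16) and Lemma A.2, we obtain

$$
\Pr\{\text{an excursion of type }(j,k)\text{ joins two contact points}\}\le C\omega(j,k),\tag{17}
$$

$$
\Pr\{\text{an $x$-thin hinge has types }(j,k),(j',k')\}\le C\omega(j,k)\,\omega(j',k')\,e^{-c(k+k')/n^{2/3}}.\tag{18}
$$

*Proof of (b).* A hinge of defect zero has types $(lj_0,lk_0)$ and $(l'j_0,l'k_0)$ for a reduced fraction $j_0/k_0$. The sum of $\omega(j,k)\omega(j',k')$ over all such types is
$$\frac{\zeta(3/2)^2}{2\pi}\sum_{j_0/k_0}\frac1{j_0k_0(k_0-j_0)}<\infty .$$
By (18), the probability in (b) is bounded by a constant times a tail of this series.

*Proof of (a).* By (b), we may assume that the defect is nonzero. By symmetry let $M<k\le k'$. By (8),
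$$\omega(j,k)\,\omega(j',k')\le\frac{(kk')^{-3/2}}{\sigma^2(a)},\qquad\sigma^2(a)\ge\frac1{3k}.$$

For fixed $k,k'$ and any $y>0$, at most $2y$ pairs $(j,j')$ satisfy $0<|jk'-j'k|\le y$. Indeed, the determinant is a multiple of $\gcd(k,k')$, and each value is attained at most $\gcd(k,k')$ times.

Hence at most $4xn^{-1/3}vk'$ thin pairs have $\sigma^2(a)\in(v/2,v]$. There are at most $C\log(2k)$ relevant dyadic values of $v$. By (18), the probability is at most

$$
Cxn^{-1/3}\sum_{k>M}\frac{\log(2k)}{k^{3/2}}\sum_{k'\ge1}\frac{e^{-ck'/n^{2/3}}}{\sqrt{k'}}\le CxM^{-1/3}.\qquad∎
$$

## Appendix B: Proof of Proposition 3.1

### B.1 Convergence of the Slopes

Put $N_r=\sigma^2(r)/\beta_r^2$. Let $W_r(i)=S_i-ri$, interpolated linearly, and define
$$Y_r^n(t)=\frac{W_r(i_r+N_rt)-W_r(i_r)}{N_r\beta_r}.$$
We have $\beta_r^3=\sigma^2(r)/(2nh(r))$. By (D3) and the functional central limit theorem, the $Y_r^n$, $r\in\mathcal R_M$, converge locally uniformly in distribution to independent copies $Y_r$ of $B(t)+t^2$.

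Fix $A>0$. We need three further facts.

1. *Localization.* The minimizers of $Y^n_r(t)-xt$ are tight, uniformly for $|x|\le A$. For $x=\pm A$ this is Lemma A.2 with $k=0$. The other values follow because minimizers are monotone in $x$.

2. *Faces with slope near $r$, but different from $r$, are not small.* Let $r=j_0/k_0$. For given $k$, at most $2Ak_0k\beta_r$ integers $j$ satisfy $0<|j/k-r|\le A\beta_r$. Apply (17) to the first excursion of a face. A face with such a slope and with length at most $\eta n^{2/3}$ exists with probability at most
$$C_rA\,n^{-1/3}\sum_{k\le\eta n^{2/3}}k^{-1/2}\le C_rA\sqrt\eta .$$

3. *Almost surely no line supports $Y_r$ from below at three points.* Enclose three such points in disjoint compact intervals with rational endpoints. The path on the first two intervals determines the line. Given that path, the minimum over the third interval of $Y_r$ minus this line has no atom.

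Along any subsequence, pass to a further subsequence and a Skorokhod representation in which the paths and the tight quantities in facts 1 and 2 converge.

Consider faces with nonzero rescaled slopes in $[-A,A]$. By facts 1 and 2, any limit of such faces joins two distinct minimizers of some $Y_r(t)-xt$. By fact 3 it is an entire face of the limit minorant. In particular, two different faces cannot have the same limiting slope.

Conversely, let $x\neq0$ be a slope of the limit minorant. The minimizers for $x-\varepsilon$ and $x+\varepsilon$ are separated by that face. So $Y^n_r$ eventually has a face with slope within $\varepsilon$ of $x$.

Thus the slopes $s^n_{r,m}$ and the rescaled endpoints converge jointly with the paths.

### B.2 Convergence of the Marks

Fix a set of sites $s=(r,m)$ with $r\in\mathcal R_M$ and $|m|\le M'$. For each, fix an excursion $e_s$ of slope $r$. When $m=0$, we also allow a concatenation of two such excursions. Let $E$ be the total length of the $e_s$, and let $\varpi$ be the product of their Bernoulli$(r)$ probabilities. Let $\mathcal A_n$ be the event that every $e_s$ is attached at its site.

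For each $r$, fix disjoint compact intervals $I_{r,m}$, $0<|m|\le M'+1$. They are in increasing order, their points have the sign of $m$, and their endpoints are not atoms of the limit slopes. Let $\mathcal B_n$ be the event that $s^n_{r,m}\in I_{r,m}$ for all $r,m$. We prove

$$
\Pr(\mathcal A_n\cap\mathcal B_n)-\varpi\Pr(\mathcal B_n)\to0.\tag{19}
$$

This suffices. Such boxes determine weak convergence of the slopes, and inclusion–exclusion recovers the joint law of the truncated marks from the events $\mathcal A_n$.

*Insertion and deletion.* Choose $x_s=0$ if $m=0$. Choose $x_s$ strictly between $I_{r,m-1}$ and $I_{r,m}$ if $m<0$, and strictly between $I_{r,m}$ and $I_{r,m+1}$ if $m>0$. Put $\alpha_s=r+\beta_rx_s$.

For any word, let $v_s$ be the leftmost minimizer of $f_s(i)=S_i-\alpha_si$. On $\mathcal B_n$ this is the site $s$, so in (19) we may define $\mathcal A_n$ through the $v_s$.

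Let $\iota$ insert each $e_s$ at $v_s$ into a word of length $n-E$. Let $\partial$ delete the attached words from a word in $\mathcal A_n$ in which they do not overlap. Words of length $n-E$ carry the law of $(\delta_1,\dots,\delta_{n-E})$. The last $E$ letters of $\delta$ are ones w.h.p., and then they do not affect the faces.

*Good words.* For $0\le\kappa\le E$,

$$
\sum_l\Big[(\sqrt{u_{l+\kappa}}-\sqrt{u_l})^2+(\sqrt{1-u_l}-\sqrt{1-u_{l+\kappa}})^2\Big]\le2\kappa\max_l\sqrt{u_{l+\kappa}-u_l}\to0 .
$$

So shifting the Bernoulli parameters by at most $E$ places, in either direction, changes the law by $o(1)$ in total variation. Doob's inequality for the likelihood ratio martingales then gives $\varepsilon_n\to0$ such that, w.h.p.:

(∗) shifting any block of consecutive letters by at most $E$ places changes its probability by a factor in $[1-\varepsilon_n,1+\varepsilon_n]$.

Call a word *good* if it lies in $\mathcal B_n$, satisfies (∗), and each face $(r,m)$ with $0<|m|\le M'+1$ has length at least $\sqrt n$ and lies within $n^{3/4}$ of $i_r$. By Section B.1, good words exhaust $\mathcal B_n$ up to probability $o(1)$.

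The inserted or deleted letters sit where $u_l=r+o(1)$. The other letters move in boundedly many blocks. So, uniformly over good words $w$ of length $n-E$ and good words $w'\in\mathcal A_n$,

$$
\Pr(\iota w)=(\varpi+o(1))\Pr(w),\qquad\Pr(w')=(\varpi+o(1))\Pr(\partial w').\tag{20}
$$

*Both maps are injective on good words.* We check that after either operation, $v_s$ still marks the place where the operation was performed. It can then be undone, and moreover $\iota w\in\mathcal A_n$.

Between $v_s$ and any other site lies a face of length at least $\sqrt n$ whose slope differs from $\alpha_s$ by at least $cn^{-1/3}$. By convexity, $f_s\ge f_s(v_s)+cn^{1/6}$ near and beyond every other site. The operations there change $f_s-f_s(v_s)$ by at most $E$, so only the operation at $s$ matters.

If $m=0$, the operation adds or removes, just to the right of $v_s$, values that are at least $f_s(v_s)$. All other values are unchanged, so the leftmost minimizer is preserved.

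If $m<0$, then $\alpha_s<r$. Insertion adds values above $f_s(v_s)$ and raises everything to their right, so it preserves the minimizer.

For deletion with $m<0$, put $v'=v_s+|e_s|$. We must show $f_s(i)>f_s(v')$ for $i>v'$. We have
$$f_s(v')-f_s(v_s)\le Cn^{-1/3},\qquad f_s(i)-f_s(v_s)\ge cn^{-1/3}(i-v_s),$$
which settles the case $i-v_s>C/c$. For the remaining $i$, we have $W_r(i)-W_r(v_s)\ge-O(n^{-1/3})$. This difference is a multiple of $1/k_0$, where $k_0$ is the denominator of $r$, so it is nonnegative. As $W_r(v')=W_r(v_s)$,
$$f_s(i)-f_s(v')=W_r(i)-W_r(v')+(r-\alpha_s)(i-v')>0 .$$

The case $m>0$ is the mirror image of $m<0$. In both cases the minimizer is unique.

*Conclusion.* Fix $\varepsilon>0$. The limit slopes are measurable functions of the limit paths. By Section B.1 there is therefore a $[0,1]$-valued Lipschitz function $\phi$ of the paths $Y^n_r$ on a compact interval such that
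$$\limsup_n\mathbb E|\phi-1_{\mathcal B_n}|\le\varepsilon .$$
Both maps change each $S_i$ by at most $E$, so they change $\phi$ by $o(1)$. By injectivity and (20),

$$
\mathbb E[\phi;\mathcal A_n]\ge\sum_{w\text{ good}}\phi(\iota w)\Pr(\iota w)=\varpi\,\mathbb E[\phi;\mathcal B_n]+o(1),
$$

$$
\varpi\,\mathbb E\phi\ge\varpi\sum_{w'\in\mathcal A_n\text{ good}}\phi(\partial w')\Pr(\partial w')=\mathbb E[\phi;\mathcal A_n\cap\mathcal B_n]+o(1).
$$

Replace $\phi$ by $1_{\mathcal B_n}$, at a cost of $2\varepsilon+o(1)$ in each line, and let $\varepsilon\to0$. This proves (19). ∎
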